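# A Short Convergence Proof for Diagonal Bregman Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kabbadj's convergence theorem for the diagonal inexact Bregman proximal method. Suppose that the kernel has a surjective gradient, the domains of the objectives lie in its open zone, and the step sizes are bounded away from zero. Suppose also that the errors, and the distances between envelopes on each ball, are summable. Then, along any bounded sequence of iterates, the values tend to the minimum and every cluster point is a minimizer. The proof uses only function values and the fact that a closed convex function is the supremum of its affine minorants. Several hypotheses of the original theorem are not needed.

## 1. Introduction

Let $\Gamma_0(\mathbb R^d)$ denote the proper closed convex functions on $\mathbb R^d$. For $f\in\Gamma_0(\mathbb R^d)$, consider the problem

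$$(P):\quad \min\{f(x),\ x\in\mathbb R^d\}.$$

When $f$ carries constraints, it is natural to replace it at step $k$ by a simpler function $f^k$, such as a penalized objective, and to take one proximal step on $f^k$. This diagonal scheme was studied with the Euclidean distance in [1–3]. Proximal steps on a fixed function, measured by the Bregman distance

$$D_h(x,y):=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle, \tag{1}$$

were studied in [4–6]. Kabbadj [7] combined the two in the method DBPM:

$$x^k\in\varepsilon_k\text{-}\operatorname{Argmin}\{f^k(\cdot)+\lambda_k^{-1}D_h(\cdot,x^{k-1})\}. \tag{2}$$

The main result of that paper [7, Theorem 2] concerns bounded sequences generated by (2). Under a summability condition on the errors and on the envelopes of the $f^k$, it states that $f^k(x^k)\to\inf f$. Under further second-order conditions on $h$, it states that the cluster points solve $(P)$.

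The proof in [7] is the only one we know in this generality. It splits an $\varepsilon$-subdifferential by a sum rule, computes the $\varepsilon$-subdifferential of $D_h$, and shows that the resulting approximate subgradients tend to zero. It then bounds an auxiliary sequence of proximal points and, for the cluster points, differentiates the envelope of $f$.

None of these steps is needed. We observe that two immediate inequalities between $f^k(x^k)$ and the envelope of $f$ give, at any cluster point $x^*$,

$$f(x^*)\le\lim_k f^k(x^k)\le\inf f.$$

This is both conclusions at once. The left inequality also keeps $x^*$ off the boundary of the zone of $h$, a point that is not correctly justified in [7] (see Section 5).

The ingredients are known. The opening descent estimate is that of [7]. The formula recovering $f$ from its envelope is the proximal hull identity of Wang and Bauschke [8, Proposition 2.14], which extends [9, Example 1.44]; we prove it below in a few lines. The last step is the classical argument that a fixed point of the proximal map is a minimizer. The contribution here is to apply the hull identity at a cluster point, where it replaces the whole subgradient analysis.

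## 2. Preliminary

Let $S\subset\mathbb R^d$ be nonempty, open and convex (the zone), and let $h:\overline S\to\mathbb R$ satisfy:

- $(A_1)$ $h$ is continuously differentiable on $S$;
- $(A_2)$ $h$ is continuous and convex on $\overline S$;
- $(A_3)$ $\nabla h(S)=\mathbb R^d$.

Formula (1) defines $D_h\ge0$ on $\overline S\times S$. It is continuous in each variable, and for $y\in S$ and $w\in\mathbb R^d$,

$$D_h(y,y)=0,\qquad D_h(y+tw,y)=o(t)\quad(t\to0). \tag{3}$$

**Definition 1.** The envelope (or entropic approximation) of $g$ with parameter $\lambda>0$ is

$$g_{h\lambda}(y):=\inf_{u\in\overline S}\{g(u)+\lambda^{-1}D_h(u,y)\},\qquad y\in S.$$

We quote one result: *every function in $\Gamma_0(\mathbb R^d)$ is the pointwise supremum of its affine minorants* [10, Theorem 12.1].

**Proposition 1** (cf. [8]). *Let $g\in\Gamma_0(\mathbb R^d)$ with $\operatorname{dom}g\subset S$, and let $\lambda>0$. Then $g_{h\lambda}$ is finite on $S$, and*

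$$g(x)=\sup_{y\in S}\{g_{h\lambda}(y)-\lambda^{-1}D_h(x,y)\},\qquad\forall x\in\overline S. \tag{4}$$

*Proof.* The function $G:=\lambda g+h$, extended by $+\infty$ outside $\overline S$, belongs to $\Gamma_0(\mathbb R^d)$. Since $g$ has an affine minorant and, by $(A_3)$, $h$ has tangents of every slope, $G$ has affine minorants of every slope. Hence $g_{h\lambda}>-\infty$. Also $g_{h\lambda}<+\infty$, because $g$ is proper.

The inequality $\ge$ in (4) follows from Definition 1 with $u=x$. For the converse, let $a$ be an affine minorant of $G$. By $(A_3)$, its slope is $\nabla h(y)$ for some $y\in S$. For every $u\in\overline S$,

$$\lambda g(u)+D_h(u,y)-D_h(x,y)=G(u)-\langle u-x,\nabla h(y)\rangle-h(x)\ge a(x)-h(x).$$

Taking the infimum over $u$ gives $\lambda g_{h\lambda}(y)-D_h(x,y)\ge a(x)-h(x)$. The supremum of the right side over all $a$ is $G(x)-h(x)=\lambda g(x)$. ∎

## 3. Analysis of the Diagonal Bregman Proximal Method

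In addition to $(A_1)$–$(A_3)$, we assume:

- $(B)$ $f$ and all the $f^k$ belong to $\Gamma_0(\mathbb R^d)$, and their domains are contained in $S$.

**Algorithm 1 (DBPM).** Fix $\mu>0$ and $x^0\in S$. For $k=1,2,\dots$, take $\lambda_k\ge\mu$, $\varepsilon_k\ge0$ and any $x^k\in S$ such that

$$f^k(x^k)+\lambda_k^{-1}D_h(x^k,x^{k-1})\le f^k_{h\lambda_k}(x^{k-1})+\varepsilon_k. \tag{5}$$

**Definition 2.** For $\rho\ge0$, put

$$d_{k,\rho}:=\sup\{|f^k_{h\mu}(y)-f_{h\mu}(y)|:\ y\in S,\ \|y\|\le\rho\},$$

with the value $0$ if there is no such $y$.

**Theorem 1.** *Under $(A_1)$–$(A_3)$ and $(B)$, suppose that*

*(i) for every $\rho\ge0$, some tail of the series $\sum_k(\varepsilon_k+d_{k,\rho})$ is finite;*

*(ii) the sequence $\{x^k\}$ generated by DBPM is bounded.*

*Then*

*(a) $f^k(x^k)\to\inf f$;*

*(b) every cluster point of $\{x^k\}$ belongs to $\operatorname{Argmin}f$.*

*Proof.* Write $F:=f_{h\mu}$ and $v_k:=f^k(x^k)$, which is finite by (5). Fix $\rho$ with $\|x^k\|\le\rho$ for all $k$. Since $D_h\ge0$ and $\lambda_{k+1}\ge\mu$, (5) gives $v_{k+1}\le f^{k+1}_{h\mu}(x^k)+\varepsilon_{k+1}$. Definition 1 gives $f^k_{h\mu}(y)\le v_k+\mu^{-1}D_h(x^k,y)$. Replacing these envelopes by $F$, we obtain

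$$v_{k+1}\le F(x^k)+\varepsilon_{k+1}+d_{k+1,\rho}, \tag{6}$$

$$F(y)\le v_k+\mu^{-1}D_h(x^k,y)+d_{k,\|y\|},\qquad\forall y\in S. \tag{7}$$

*Step 1: the values converge.* Combining (6) with (7) at $y=x^k$ yields $v_{k+1}\le v_k+\eta_k$, where $\eta_k:=\varepsilon_{k+1}+d_{k+1,\rho}+d_{k,\rho}$. By (i), the sequence $v_k+\sum_{i\ge k}\eta_i$ is eventually finite and nonincreasing. Thus $v_k\to l\in[-\infty,+\infty)$.

Let $x^*\in\overline S$ be any cluster point of $\{x^k\}$; one exists by (ii). The limits below are taken along a subsequence on which $x^k\to x^*$.

*Step 2: $f(x^*)\le l$.* For fixed $y\in S$, the limit of (7) is

$$F(y)-\mu^{-1}D_h(x^*,y)\le l.$$

Taking the supremum over $y$ and using (4), we get $f(x^*)\le l$. In particular, $l$ is finite and $x^*\in\operatorname{dom}f\subset S$.

*Step 3: $l\le\inf f$.* For $u\in S$, we have $F(x^k)\le f(u)+\mu^{-1}D_h(u,x^k)$. Since $x^*\in S$, passing to the limit in (6) gives

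$$l\le f(u)+\mu^{-1}D_h(u,x^*).$$

Take $u=x^*+t(z-x^*)$ with $z\in\operatorname{dom}f$ and $0<t<1$. By convexity, Step 2 and (3),

$$l\le(1-t)\,l+t\,f(z)+o(t).$$

Subtracting $(1-t)l$, dividing by $t$ and letting $t\to0$ gives $l\le f(z)$.

Therefore $f(x^*)\le l\le\inf f$, which proves (a) and (b). ∎

**Remark 1.** Theorem 1 contains [7, Theorem 2], where $\mu$ is written $\underline\lambda$. The following hypotheses of that theorem have been removed:

1. the strict convexity of $h$, and the axioms $H_3$–$H_5$ of [7] on the level sets and sequential behavior of $D_h$;
2. the upper bound on $\lambda_k$;
3. the condition $\liminf_k(\inf f^k)>-\infty$;
4. the requirement that the closures of the domains, and not only the domains, lie in $S$;
5. all the extra conditions for (b), notably that $h$ be $C^2$ with positive definite Hessian and that $D_h$ be jointly convex.

## 4. Exterior Penalties

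This section is not used in the proof of Theorem 1. It recovers the application given in [7, Theorem 3].

Let $S=\mathbb R^d$, let $h$ satisfy $(A_1)$–$(A_3)$, and let $f_0,\dots,f_m:\mathbb R^d\to\mathbb R$ be convex. Put $C:=\{x: f_i(x)\le0,\ i=1,\dots,m\}$. We assume that:

- there are $\hat x$ and $c>0$ with $f_i(\hat x)\le-c$ for $i=1,\dots,m$ (Slater's condition);
- one of $f_1,\dots,f_m$ is coercive, so that $C$ is compact.

Let $\Psi_C$ be the indicator function of $C$. For $j\in\{1,2\}$ and a nondecreasing sequence $r_k>0$, set

$$\varphi:=\sum_{i=1}^m(f_i^+)^j,\qquad f^k:=f_0+r_k\varphi,\qquad f:=f_0+\Psi_C.$$

The next estimate plays the role of [7, Proposition 6]. In place of Lagrange multipliers, we use the classical device of moving toward the Slater point [11].

**Proposition 2.** *For each $\rho\ge0$, there is $K\ge0$ such that $d_{k,\rho}\le K^2/(4r_k)$ whenever $r_k\ge K$.*

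*Proof.* Put

$$K:=c^{-1}\Big(f_0(\hat x)+\mu^{-1}\max_{\|y\|\le\rho}D_h(\hat x,y)-\min_Cf_0\Big).$$

Fix $y$ with $\|y\|\le\rho$, and let $q:=f_0+\mu^{-1}D_h(\cdot,y)$. Given $u\in\mathbb R^d$, let $s:=\max_{i\ge1}f_i^+(u)$. By convexity, $(cu+s\hat x)/(c+s)\in C$, and so

$$(c+s)f_{h\mu}(y)\le c\,q(u)+s\,q(\hat x).$$

Since $f_{h\mu}(y)\ge\min_Cf_0$, this gives $f_{h\mu}(y)\le q(u)+Ks$. If $r_k\ge K$, then for either value of $j$,

$$Ks\le r_ks^j+\frac{K^2}{4r_k}\le r_k\varphi(u)+\frac{K^2}{4r_k}.$$

Minimizing over $u$ yields $f_{h\mu}(y)\le f^k_{h\mu}(y)+K^2/(4r_k)$. Finally, $f^k\le f$ implies $f^k_{h\mu}\le f_{h\mu}$. ∎

**Theorem 2.** *In the setting of this section, suppose that $\sum\varepsilon_k<\infty$ and $\sum1/r_k<\infty$. Then every sequence generated by DBPM is bounded, its cluster points minimize $f_0$ on $C$, and $f^k(x^k)\to\min_Cf_0$.*

*Proof.* Proposition 2 gives hypothesis (i) of Theorem 1, so only boundedness remains. We adapt the argument of [7] so that $f_0$ need not be bounded below.

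The function $\varphi$ is convex, nonnegative and coercive. Choose $R>0$ with $\varphi\ge\varphi(0)+1$ on the sphere of radius $R$ about the origin. Then $\varphi(x)\ge\|x\|/R-1$ for all $x$. Since $f_0$ has an affine minorant, there are constants $\sigma,\beta$ with $g:=f_0+\sigma\varphi+\beta\ge0$. For $r_k\ge\sigma+1$, put

$$M_k:=\frac{f^k(x^k)+\beta}{r_k-\sigma}=\varphi(x^k)+\frac{g(x^k)}{r_k-\sigma}.$$

By (5), $f^k(x^k)\le f^k(x^{k-1})+\varepsilon_k$. Hence, for large $k$,

$$M_k\le\varphi(x^{k-1})+\frac{g(x^{k-1})}{r_k-\sigma}+\varepsilon_k\le M_{k-1}+\varepsilon_k.$$

Thus $\varphi(x^k)\le M_k$ is bounded above, and $\{x^k\}$ is bounded. ∎

## 5. Examples

Both examples concern the conclusion $x^*\in S$ of Step 2. In both, $\lambda_k=\mu=1$.

**Example 1.** After its formula (62), the proof in [7] places the cluster points in $S$ by asserting that they lie in $\bigcup_k\overline{\operatorname{dom}f^k}$. This inclusion can fail. Take

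$$S=\mathbb R,\qquad h(x)=x^2/2,\qquad f^k=\Psi_{\{2^{-k}\}},\qquad f=\Psi_{\{0\}},\qquad\varepsilon_k=0.$$

Then $d_{k,\rho}\le2^{-k}(\rho+1)$, and all the hypotheses of [7, Theorem 2] hold. Yet $x^k=2^{-k}$ tends to $0$, which lies outside that union. Step 2 does not use the inclusion.

**Example 2.** One cannot replace $S$ by $\overline S$ in $(B)$. Take

$$S=(0,\infty),\qquad h(x)=x\log x-x,\qquad f^k=f=|\cdot-1|+\Psi_{[0,\infty)},$$

with $h(0)=0$. For $0<y\le1$,

$$f_{h1}(y)\ge\min_{u\ge0}\{1-u+D_h(u,y)\}=1-(e-1)y,\qquad f(y/2)+D_h(y/2,y)\le1.$$

So $x^k=2^{-k}$ satisfies (5) with the summable errors $\varepsilon_k=2^{2-k}$, and $d_{k,\rho}=0$. However, $f(x^k)\to1$, while $\min f=0$.

## 6. Conclusion

The convergence theorem for DBPM follows from inequalities (6) and (7) and the identity (4). Under the hypotheses of Theorem 1, the same argument covers:

1. the Euclidean diagonal method, for $h=\frac12\|\cdot\|^2$;
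2. the inexact Bregman proximal method, for $f^k=f$;
3. the linear and quadratic exterior penalty methods of Section 4.
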